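# The Optimal Value of Top-$m$ Context-Dependent Selection and a Phase Transition at 90.44%

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget of $T$ simulation replications is shared by $q$ contexts, and the top-$m$ designs must be selected in each. The Bayesian dynamic program for this problem maximizes the expected posterior probability of correct selection (PCS) in the worst context. For the normal model, we determine its optimal loss up to a factor $1+o(1)$, uniformly in $q$, whenever $T/q\to\infty$. We also give a simple policy that attains this loss. The answer has a phase transition that does not depend on the number of designs, the variances, or the prior parameters. A worst-context PCS below $p^*\approx0.9044$ requires only a budget linear in $q$. A target $p>p^*$ requires $q^{\gamma(p)+o(1)}$ replications, where the explicit exponent $\gamma(p)$ increases from 1 to 2. In a single context, a posterior PCS of $p$ can be reached with finite expected sample size if and only if $p<p^*$.

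**Note to Practitioners.** When every context must end with a credible decision, the required confidence level determines how the budget scales with the number $q$ of contexts. A 90% target costs a fixed number of replications per context. A 95% target costs about $q^{1.33}$ replications in total, and a 99% target about $q^{1.78}$. Equal allocation needs order $q^3$ for each of these targets. The savings come from checking each context frequently and leaving it alone once it meets a common threshold.

## I. Introduction

In contextual ranking and selection (R&S), one simulation budget supports many decisions, such as one staffing plan for each possible patient flow. Zhang, Chen, Huang and Peng [1] formulate the selection of the top-$m$ designs in all contexts as a stochastic control problem. Its payoff is the smallest posterior PCS among the contexts. Since backward induction is impractical, they propose a one-step approximation, AOAmc, and study its limiting sampling ratios with the true means and the number of contexts held fixed.

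This leaves the control problem itself unsolved. What is the best achievable value, how does it depend on the number of contexts, and which policy attains it? Sampling ratios do not answer these questions. Under a continuous prior, the loss comes from contexts in which two designs are nearly tied, and the closest tie becomes closer as contexts are added.

We show that the optimal value $V^*$ satisfies
$$1-V^*(q,T)\ \sim\ \min_{\varepsilon}\left\{\varepsilon+K\,T^{-1/2-\lambda(\varepsilon)}\right\}\qquad\text{as }T/q\to\infty .$$
Here $K$ is an explicit constant of order $q$, and $\lambda(\varepsilon)$ is the exponent with which Brownian motion survives inside a square-root boundary. Our contributions are as follows.

- We prove this formula, including its leading constant, for every growth rate of $q$. The lower bound covers all adaptive policies, and the matching policy needs only pairwise normal probabilities.
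- We identify the critical level $p^*\approx0.9044$ and the budget exponent above it. The same level decides whether stopping at a given posterior PCS can have finite expected cost.
- We show that, with at least three designs and a budget $q^{\gamma}$, $1<\gamma<2$, the value of AOAmc stays a fixed amount below the optimum.

### A. Related Literature

The control formulation of R&S is developed in [3]. The worst-context payoff is used in [2] for $m=1$ and in [1] for general $m$. These papers judge policies by the static large deviations ratios of [4], while [5] optimizes a posterior large deviations rate. All such guarantees concern fixed true means. The limitations of the static benchmark for adaptive procedures are studied in [6], [7].

Prior-averaged performance has been studied for a single context. Komiyama et al. [8] determine the Bayesian simple regret up to a constant. They show that near ties dominate, and they concentrate the budget on the tied designs after a screening stage. Our second stage uses this idea. Error bounds of order $T^{-1/2}$ appear in [9]. Jang et al. [10] introduce the density of ties that enters our constant $K$. They show that uniformly correct frequentist procedures have infinite prior-expected cost, a result extended in [11]. Posterior stopping rules, examined in [12], impose a different requirement. We are not aware of an earlier determination of the worst-context value or of its dependence on $q$.

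The square-root boundary exponent is due to Breiman [13] and Shepp [14]. The Brownian description of a normal posterior is classical [15], as is the equivalence of posterior thresholds and square-root boundaries [16]. For two equally sampled designs, these facts and a change of measure already suggest the exponent $1/2+\lambda$. The main work here is to show that no adaptation across designs or contexts improves it, and to obtain the sharp loss under a shared budget.

Section II states the model. Section III gives the policy, and Section IV gives the lower bound and its consequences. Section V evaluates the exponents, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Fix $1\le m<k$. The means $y_{i\ell}\sim N(\mu_{i\ell},s_{i\ell}^2)$ of designs $i\le k$ in contexts $\ell\le q$ are independent. Given the means, replications are independent $N(y_{i\ell},\sigma_{i\ell}^2)$ variables with known variances. A policy takes $T$ replications, choosing each design-context pair from the information $\mathcal E_t$ collected so far.

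In each context, the $m$ designs with the largest posterior means are selected. Let $e_\ell(t)$ be the probability, given $\mathcal E_t$, that this set is not the true top-$m$ set. The value of the control problem of [1] is
$$V^*(q,T)=1-\inf_{\text{policies}}\mathbb E M,\qquad M=\max_{\ell\le q}e_\ell(T).$$
The maximum is inside the expectation.

**Assumption 1.** For a fixed $B\ge1$, all $|\mu_{i\ell}|\le B$ and all $s_{i\ell},\sigma_{i\ell}\in[1/B,B]$.

**Assumption 2.** $e_\ell(0)\ge0.1$ for every $\ell$.

Assumption 2 excludes contexts that the prior has already settled. It holds, for example, when the prior means within each context are equal. Contexts may have different parameters, and these may vary with $q$ and $T$.

We drop $\ell$ when discussing one context. Write $\hat y_i$ and $v_i$ for the posterior mean and variance. For a pair $a=\{i,j\}$ with $i<j$, put
$$\Delta_a=y_i-y_j,\qquad u_a=\frac1{v_i+v_j},\qquad Z_a=(\hat y_i-\hat y_j)\sqrt{u_a}.$$
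We call $u_a$ the precision of the pair. A pair is *separated* if exactly one of its members is selected. With $\phi$ and $\bar\Phi$ denoting the standard normal density and upper tail,
$$\max_{a\text{ separated}}\bar\Phi(|Z_a|)\ \le\ e\ \le\ \bar e:=\sum_{a\text{ separated}}\bar\Phi(|Z_a|).\tag{1}$$

Let $\pi_i$ be the prior density of $y_i$, and let $\chi_a=\sqrt{2/\pi}\,(\sigma_i+\sigma_j)$. Define
$$\kappa=\sum_{a=\{i,j\}}\chi_a\int\pi_i(w)\pi_j(w)\,\Pr\{\#\{h\notin a:y_h>w\}=m-1\}\,dw,$$
and $K=\sum_\ell\kappa_\ell$. By Assumption 1, $K/q$ is bounded above and away from zero.

## III. Efficient Dynamic Sampling Policy

For $0<\lambda\le1$, consider the Kummer function
$$\psi_\lambda(z)=1-\lambda\sum_{r\ge1}\Big[\prod_{j=1}^{r-1}(j-\lambda)\Big]\frac{(2z^2)^r}{(2r)!}.\tag{2}$$
For $0<\varepsilon\le\bar\Phi(1)$, let $L_\varepsilon=\bar\Phi^{-1}(\varepsilon)$, and let $\lambda(\varepsilon)\in(0,1]$ solve $\psi_\lambda(L_\varepsilon)=0$. Put $\lambda(0)=0$. Lemma 1 in Appendix I shows that $\lambda(\cdot)$ is well defined, continuous and strictly increasing, and that
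$$\lambda(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)\qquad(\varepsilon\to0).\tag{3}$$
Define
$$F=F(q,T)=\min_{0\le\varepsilon\le\bar\Phi(1)}\left\{\varepsilon+K\,T^{-1/2-\lambda(\varepsilon)}\right\},\tag{4}$$
and let $\varepsilon^\circ$ be a minimizer. A *round* in a context consists of one replication of each design.

**Algorithm 1 (certify, then concentrate).**

1. **Input:** $\delta\in(0,0.1]$. Set $\varepsilon=\varepsilon^\circ+\delta F$ and $n=\lfloor\delta T/k\rfloor$. Stop whenever the budget is exhausted.
2. **Certify:** Visit the contexts in turn. Sample each in rounds until $\bar e\le\varepsilon$ or until it has received $n$ rounds. Call it *open* if it ends with $\bar e>\varepsilon$.
3. **Concentrate:** If a context is open, take the first such context. Divide the remaining budget between its designs ranked $m$ and $m+1$, in proportion to their sampling standard deviations. If no context is open, spend the remainder on rounds in context 1.

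**Theorem 1.** *Under Assumption 1, as $T/q\to\infty$, Algorithm 1 satisfies*
$$\mathbb EM\le(1+5\delta+o(1))\,F(q,T).$$

**Remark 1.** The proof is in Appendix II. A context contains a tie that $T$ replications cannot resolve with probability of order $T^{-1/2}$. Even then, its posterior error stays above $\varepsilon$ throughout only with probability about $T^{-\lambda(\varepsilon)}$. Closing contexts at level $\varepsilon$ costs $\varepsilon$ once, however many contexts are closed. Formula (4) balances these effects.

## IV. Asymptotic Optimality

**Theorem 2.** *Under Assumptions 1 and 2, as $T/q\to\infty$, every policy satisfies $\mathbb EM\ge(1-o(1))F(q,T)$. Consequently,*
$$\frac{1-V^*(q,T)}{F(q,T)}\longrightarrow1,$$
*uniformly in $q$ and in the parameters allowed by the assumptions.*

**Remark 2.** The proof is in Appendix III. A policy may reopen contexts or adapt its threshold to the data, so its contexts are dependent. We handle this with a survival bound that holds for every single-context sampling rule and a product inequality that holds under arbitrary interleaving.

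Define $\varepsilon^*$ by $\lambda(\varepsilon^*)=1/2$, and put $p^*=1-\varepsilon^*$. Since
$$\psi_{1/2}(z)=e^{z^2/2}-z\int_0^ze^{t^2/2}\,dt,$$
we have $L_{\varepsilon^*}\approx1.3069$ and $p^*\approx0.9044$.

**Corollary 1.** *Under Assumptions 1 and 2:*

1. *For each $p<p^*$ there is an $n$ such that $V^*(q,T)\ge p$ for all $q$ and all $T\ge nq$. For every fixed $n$, however, $\limsup_{q\to\infty}V^*(q,nq)\le p^*$.*
2. *If $q\to\infty$ and $T=q^{\gamma+o(1)}$ with $1<\gamma<2$, then $V^*\to1-\varepsilon_\gamma$, where $\lambda(\varepsilon_\gamma)=1/\gamma-1/2$.*
3. *If $q\to\infty$ and $T/q^2$ is bounded above and away from zero, then $1-V^*\sim1/(2\log T)$.*
4. *If $T\to\infty$ and $q\log T\log\log T=o(\sqrt T)$, then $1-V^*\sim K/\sqrt T$.*

*Proof.* The first claim of part 1 follows from $F\le\varepsilon^*+K/T$. The second follows from (11) in Appendix III.

In part 2, the second term of (4) is $T^{\lambda(\varepsilon_\gamma)-\lambda(\varepsilon)+o(1)}$. It diverges for $\varepsilon<\varepsilon_\gamma$ and vanishes for $\varepsilon>\varepsilon_\gamma$.

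In part 3, by (3), that term equals $(\log T)^{-2b+o(1)}$ at $\varepsilon=b/\log T$. It dominates $1/\log T$ for $b<1/2$ and is negligible for $b>1/2$.

In part 4, $\varepsilon^\circ\le F\le K/\sqrt T$, so (3) gives $T^{-\lambda(\varepsilon^\circ)}\to1$. ∎

The threshold also appears in classical R&S. For a single context, let $\theta_p$ be the first time at which the posterior PCS is at least $p$.

**Theorem 3.** *Under Assumptions 1 and 2, some sampling rule has $\mathbb E\theta_p<\infty$ if and only if $p<p^*$. For $p^*\le p<1$, every rule satisfies*
$$\Pr\{\theta_p>t\}\ge c\,t^{-1/2-\lambda(1-p)}\qquad(t\ge1),$$
*with $c=c(k,B)>0$, and equal allocation attains this exponent.*

After a fixed positive number of initial replications of every design-context pair, AOAmc always samples a context minimizing $\mathrm{APCS}_\ell=\min_{a\text{ separated}}Z_a^2$ [1, Corollary 1]. The next result uses only this property.

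**Theorem 4.** *Let $k\ge3$. In the setting of Corollary 1(2), AOAmc satisfies $\liminf\mathbb EM>\varepsilon_\gamma$.*

**Remark 3.** Theorems 3 and 4 are proved in Appendix IV. Equal allocation does much worse than Algorithm 1. After $n\ge1$ rounds, each context independently has a separated pair with $|Z_a|\le z$ with probability at least $c_z/\sqrt n$, for any fixed $z>0$. Its value is therefore at most $1/2+o(1)$ whenever $T=o(q^3)$.

## V. Numerical Illustration

By Corollary 1, the budget exponent for a target $p>p^*$ is $\gamma(p)=1/(\tfrac12+\lambda(1-p))$. The following values come from the series (2), without simulation.

| Target $p$ | $L_{1-p}$ | $\lambda(1-p)$ | Budget exponent |
|---|---|---|---|
| below $p^*$ | below 1.307 | above 0.50 | 1 |
| 0.95 | 1.645 | 0.25 | 1.33 |
| 0.99 | 2.326 | 0.06 | 1.78 |
| $p\to1$ | $\to\infty$ | $\to0$ | $\to2$ |

To check the constant, take $q=1$ and two exchangeable designs. Then $\kappa=\sqrt2\,\sigma/(\pi s)$. The exact error of equal allocation is $\pi^{-1}\arctan\big(\sqrt2\,\sigma/(s\sqrt T)\big)$, which is asymptotic to $\kappa/\sqrt T$.

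## VI. Conclusion

The worst-context control problem reduces asymptotically to choosing one posterior threshold. Its solution gives the optimal loss for any number of contexts and shows that a linear budget stops being sufficient at $p^*\approx0.9044$. Our proofs assume independent normal priors, known variances and fixed $k$. Correlation across contexts, a growing number of designs, and the exact value at a fixed ratio $T/q$ remain to be studied.

## Appendix I: Preliminary Lemmas

Positive constants $c,C$ depend only on $k$, $B$ and parameters declared fixed. All $o(1)$ terms are uniform over contexts and policies. The replications of each design are generated in advance as an infinite sequence. Randomized policies are handled by conditioning on their seed.

Write $x=K/\sqrt T$. By (3), $T^{-\lambda(\varepsilon)}\to1$ for $\varepsilon\le(\log T)^{-2}$. Hence, for large $T$,
$$\min\{x/2,(\log T)^{-2}\}\le F\le\min\{x,\ \varepsilon^*+K/T\}.\tag{5}$$
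For nonnegative $b_\ell$ with sum $S$,
$$(S-\max_\ell b_\ell)^2\le\sum_\ell b_\ell(S-b_\ell)=\sum_{\ell\ne\ell'}b_\ell b_{\ell'}.\tag{6}$$
We also use Anderson's inequality [17]: shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set.

Let $X$ be the Ornstein–Uhlenbeck process with generator $\frac12(f''-zf')$. For a Brownian motion $W$, the process $W(u)/\sqrt u$ has this generator in the time $\log u$.

**Lemma 1.** *Let $L=L_\varepsilon$ and $\lambda=\lambda(\varepsilon)$, and let $\zeta$ be the exit time of $X$ from $(-L,L)$.*

*(a) The function $\lambda(\cdot)$ is well defined, continuous and strictly increasing, and (3) holds. For fixed $\delta\in(0,1)$, the ratio $\lambda((1-\delta)\varepsilon)/\lambda(\varepsilon)$ is bounded away from 0 and 1. It tends to 1 uniformly in $\varepsilon$ as $\delta\to0$.*

*(b) For $|z|<L$,*
$$\psi_\lambda(z)e^{-\lambda t}\le P_z(\zeta>t)\le C_\varepsilon e^{-\lambda t},$$
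*where $C_\varepsilon\ge1$ is bounded and tends to 1 as $\varepsilon\to0$.*

*(c) There are absolute constants $A_0,c$ such that $P_z(\zeta>t,\ |X_t|\le A_0)\ge ce^{-\lambda t}$ for $|z|\le1/2$ and $t\ge1$.*

*Proof.* (a) By (2), $\psi=\psi_\lambda$ is even, decreases from 1 to $-\infty$ on $[0,\infty)$, and solves $\frac12(\psi''-z\psi')=-\lambda\psi$. Thus $\lambda$ is the principal Dirichlet eigenvalue on the interval between its two zeros. The positive zero is continuous in $\lambda$ and strictly decreasing by domain monotonicity. It equals 1 at $\lambda=1$. It diverges as $\lambda\to0$, because then $\psi\to1$ locally uniformly.

Integrating $(\phi\psi')'=-2\lambda\phi\psi$ twice gives, as $L\to\infty$,
$$1=2\lambda\int_0^L\frac1{\phi(z)}\int_0^z\psi(w)\phi(w)\,dw\,dz\sim\frac{\lambda}{L\phi(L)}.$$
This is (3). The ratio therefore extends continuously to $\varepsilon=0$ with value $1-\delta$. Compactness and Dini's theorem give the remaining claims.

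(b) Optional stopping gives $\mathbb E_z[\psi(X_t);\zeta>t]=\psi(z)e^{-\lambda t}$, and $\psi\le1$ gives the lower bound. By Anderson's inequality, it suffices to prove the upper bound for $z=0$. The density of $X_L$ is then at most $(1-e^{-L})^{-1/2}\phi$. The killed semigroup at time $s$ has norm $e^{-\lambda s}$ on $L^2(\phi)$. So we may take $C_\varepsilon=(1-e^{-L})^{-1/2}e^{\lambda L}$, the bound being trivial for $t<L$.

(c) The series gives $\psi(z)\ge1/2$, so $P_z(\zeta>t)\ge e^{-\lambda t}/2$. The density of $X_1$ is at most $C\phi$, so the same norm bound gives
$$P_z(\zeta>t,\ |X_t|>A_0)\le Ce^{-\lambda t}\,\bar\Phi(A_0)^{1/2}.$$
Choose $A_0$ large. ∎

Fix a pair $a=\{i,j\}$ and omit its subscript where possible. Let $\mathcal G_t$ consist of $\mathcal E_t$ together with the means and entire replication sequences of all designs outside $a$, in every context. This enlargement does not change the posterior of $(y_i,y_j)$. We use the following notation.

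- $P^d$ is the law given $\Delta_a=d$.
- $f_t(d)=\sqrt u\,\phi(Z-d\sqrt u)$ is the posterior density of $\Delta_a$ at time $t$.
- $\mathcal B_a$ is the event that $m-1$ other means exceed both $y_i$ and $y_j$, and the rest lie below both. Thus $\kappa=\sum_a\chi_af_0(0)P^0(\mathcal B_a)$.
- $\widehat{\mathcal B}_a(t)\in\mathcal G_t$ is the event that exactly $m-1$ other true means exceed $\hat y_i(t)$.
- $\Gamma_a=\min_{b\ne a}|\Delta_b|$, with $\Gamma_a=\infty$ if $k=2$.

Every pair $b\ne a$ contains a design outside $a$, and its mean has a bounded density. Therefore
$$\Pr\{\Gamma_a\le r\mid\text{means and replications of }a\}\le Cr.\tag{7}$$
One replication increases $u$ by at most $B^2$. By Cauchy–Schwarz, at all times within the budget,
$$u\le U_a:=\frac{T+2B^4}{(\sigma_i+\sigma_j)^2}<U:=B^2(T+2B^4).$$

**Lemma 2.** *The following hold for every policy and all bounded stopping times $\tau\le\tau'$.*

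*(a) Under $P^d$, $W=Z\sqrt u$ is a Brownian motion with drift $d$, observed at the times $u(t)$. If $A$ is fixed and $|d|\sqrt{u''}\le A$, then $|Z|$ reaches $L$ at some precision in $[u',u'']$ with probability at most $C(1+\log(u''/u'))e^{-L^2/8}$.*

*(b) For $H\in\mathcal G_{\tau'}$, we have $f_\tau(d)P^d(H\mid\mathcal G_\tau)=\mathbb E[f_{\tau'}(d)\mathbf 1_H\mid\mathcal G_\tau]$.*

*(c) For each design $g$, the probability that $|\hat y_g-y_g|>z$ at some time with $1/v_g\ge p$ is at most $Ce^{-cz^2p}$. This holds under the prior and under $P^d$ for $|d|\le1$. For $g\in a$ and times from $\tau$ onward, it also holds under $P^0(\cdot\mid\mathcal G_\tau)$ if $|Z(\tau)|\le1$.*

*(d) If $u(\tau')\le U'$ for a constant $U'$, every $\mathcal G_{\tau'}$-measurable guess of the sign of $\Delta_a$ satisfies*
$$\Pr\{\text{wrong guess},\ |\Delta_a|\le r\mid\mathcal G_\tau\}\ge2\int_0^r\min\{f_\tau(z),f_\tau(-z)\}\,\bar\Phi(z\sqrt{U'})\,dz.$$

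*(e) If $u(\tau)\ge\bar u\to\infty$ and $d\to0$, then $P^d(\widehat{\mathcal B}_a(\tau)\triangle\mathcal B_a)\to0$ and $P^d(\mathcal B_a)-P^0(\mathcal B_a)\to0$.*

*(f) On $\mathcal B_a$, $e(t)\ge\bar\Phi(\max\{|Z(t)|,Q\})$ for all $t$, where $Q$ is a random variable that is uniformly tight under $P^d$, $|d|\le1$.*

*Proof.* (a) Suppose that the next replication moves the precision from $u$ to $u'$. Given the past, the posterior mean of $\Delta_a$ has a centered normal increment of variance $1/u-1/u'$. The remaining error is independent of it and has variance $1/u'$. Gaussian conditioning on $\Delta_a=d$ gives $W'-W\sim N(d(u'-u),u'-u)$.

The step lengths are predictable. Inserting independent Brownian bridges, which we include in $\mathcal G_t$, therefore yields a Brownian motion with drift. The starting value and the drift contribute at most $C$ to $Z$. The reflection principle on each interval $[w,2w]$ gives the stated bound.

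(b) By Bayes' formula, the likelihood ratio of $P^d$ to the prior law on $\mathcal G_t$ is $f_t(d)/f_0(d)$.

(c) Let $p_0$ be the precision of design $g$ at the starting time. At a later precision $p'$,
$$\hat y_g-y_g=\frac{\sqrt{p_0}\,\xi+\beta(p'-p_0)}{p'},$$
where $\beta$ is a standard Brownian motion. In each stated case, $\xi$ is normal with bounded mean and variance at most 1. An error above $z$ at $p'\ge p$ requires either $|\xi|>z\sqrt p/2$ or $|\beta(t)|>z(p+t)/4$ for some $t$. The latter has probability at most $2e^{-z^2p/8}$.

(d) By (b), the conditional likelihood ratio of $P^z$ to $P^{-z}$ is $\exp\{2z(W(\tau')-W(\tau))\}$. Reveal a further Brownian increment, so that the total elapsed precision is $U'$. The log-likelihood ratio becomes $2z$ times an $N(\pm zU',U')$ variable. By the Neyman–Pearson lemma, the two error probabilities sum to at least $2\bar\Phi(z\sqrt{U'})$. Integrate over $z$.

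(e) Apply (c) with $z=\bar u^{-1/4}$ and use (7). The second claim follows from continuity of the Gaussian conditional law.

(f) If $a$ is separated, use (1). Otherwise, on $\mathcal B_a$, some pair $b\ne a$ is separated and ranked in the wrong order. Let $Q$ be the supremum of $|Z_b|$ over all times and wrongly ordered pairs $b\ne a$. By (c) and (7), the following hold with probability tending to 1 as $N\to\infty$:

- all estimation errors are at most $N$;
- errors at precision at least $N$ are at most $N^{-1/4}$;
- $\Gamma_a>2N^{-1/4}$.

A wrongly ordered pair $b\neq a$ then has $u_b<N$ and posterior means at most $2N$ apart. Thus $Q\le2N^{3/2}$. ∎

## Appendix II: Proof of Theorem 1

In this appendix, time within a context is counted in rounds. Let $\theta$ be the first round with $\bar e\le\varepsilon$, and let $L=L_\varepsilon$.

**Lemma 3.** *Fix $\eta\in(0,1)$. For $0<\varepsilon\le\bar\Phi(1)$ and $n\ge e^{CL}$,*
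$$\Pr\{\theta>n\}\le CL\left(n^{-1/2-(1-\eta)\lambda(\varepsilon)}+n^{-1}\log^2n\right).$$
*For each fixed $\varepsilon>\varepsilon^*$, we also have $\mathbb E\theta\le C$.*

*Proof.* For a small fixed $\omega>0$, put
$$L'=L_{(1-\omega)\varepsilon},\qquad L''=L_{(1-2\omega)\varepsilon},\qquad\lambda''=\lambda((1-2\omega)\varepsilon).$$
By Lemma 1(a), we can ensure $(1-2\omega)\lambda''\ge(1-\eta)\lambda(\varepsilon)$ for all $\varepsilon$. Standard normal tail bounds give $L'\le L+1$ and $L''-L'\ge c/L$.

*Survival of one pair.* Let $R_a(s,s')$ be the event that $|Z_a|<L'$ at rounds $s,\dots,s'$. For $n^\omega\le s\le s'\le n$ and every $d$,
$$P^d(R_a(s,s')\mid\mathcal G_s)\le C_{(1-2\omega)\varepsilon}\big(u(s')/u(s)\big)^{-\lambda''}+n^{-2}.\tag{8}$$
Indeed, by Anderson's inequality we may set $d=0$ and $W(s)=0$. Suppose that $R_a$ holds but the interpolated path of $Z$ leaves $(-L'',L'')$. Then $W$ oscillates by at least $cn^{\omega/2}/L$ within one of at most $n$ intervals of length at most $2B^2$. This has probability at most $n^{-2}$. Lemma 1(b) gives the other term.

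On $R_a(s,n)$, the posterior probability that $|\Delta_a|\le(L'+1)/\sqrt{u(n)}$ exceeds $1/2$. Integrating (8) over this range of $d$ gives
$$\Pr(R_a(s,n))\le CLn^{-1/2}(s/n)^{\lambda''}.\tag{9}$$

*Reduction to the closest pair.* Put $\rho(s)=s^{-1/2}\log n$. Call the context *accurate* if every design has error at most $\rho(s)$ after $s$ replications, for all $1\le s\le n^2$. This fails with probability $O(n^{-2})$.

Suppose that the context is accurate and $\Gamma_a\ge3\rho(s)$. In rounds $s,\dots,n$, all other pairs have $|Z_b|\ge c\log n$. Since $n\ge e^{CL}$, together they contribute at most $\omega\varepsilon$ to $\bar e$. Hence $\theta>n$ implies $R_a(s,n)$.

Take $a$ to be the pair with the smallest true gap, so that $\Gamma_a$ is the second smallest gap. That gap is at most $r$ with probability at most $Cr^2$. Fix $\alpha\in(\omega,1]$, and divide the range of $\Gamma_a$ at the points $3\rho(s_j)$, where $s_j=2^j\lceil n^\omega\rceil\le n^\alpha$. By (7), (9) and a union bound over pairs,
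$$\begin{aligned}\Pr\{\theta>n\}\le{}&CLn^{-1/2}\Big[n^{-(1-\omega)\lambda''}+\sum_j\rho(s_j)(s_j/n)^{\lambda''}\Big]\\&+C\rho(n^\alpha)^2\sup_y\Pr\{\theta>n\mid y\}.\end{aligned}$$
The sum has $O(\log n)$ terms, which are monotone in $j$. Bounding them by the endpoint terms gives
$$\begin{aligned}\Pr\{\theta>n\}\le{}&CL\left[n^{-1/2-(1-\omega)\lambda''}+n^{-(1+\alpha)/2-(1-\alpha)\lambda''}\log^2n\right]\\&+Cn^{-\alpha}\log^2n\,\sup_y\Pr\{\theta>n\mid y\}.\end{aligned}\tag{10}$$
Taking $\alpha=1$ proves the first claim.

*Finite mean.* Fix $\varepsilon>\varepsilon^*$. Given $y$ and the first $s$ rounds, the posterior means after $2s$ rounds are independent normals with variances of order $1/s$. With probability at least $c$, their centered parts are ordered like their conditional means and are at least $C/\sqrt s$ apart. For large $C$, this forces $\bar e\le\varepsilon$.

Iterating over dyadic $s$ gives $\sup_y\Pr\{\theta>n\mid y\}\le Cn^{-c_1}$, where $c_1\in(0,1)$ does not depend on $\omega$. Choose $\alpha=1-c_1/2$, and choose $\omega$ so small that $(1-\omega)\lambda''>1/2$. All three terms in (10) are then summable. ∎

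**Proof of Theorem 1.** Fix $\delta$. Since $\varepsilon\ge(1+\delta)\varepsilon^\circ$, Lemma 1(a) gives a fixed $\eta>0$ with
$$(1-2\eta)\lambda(\varepsilon)\ge\lambda(\varepsilon^\circ).$$
Also $\delta F\le\varepsilon\le(1+\delta)F$. By (5), eventually $\varepsilon<\bar\Phi(1)$ and $L=O(\sqrt{\log T})$, so Lemma 3 applies at $n=\lfloor\delta T/k\rfloor$. Passing to subsequences, assume that $\varepsilon$ converges and that $q$ is bounded or diverges.

*Step 1: certification fits in the budget.* Let $\bar\theta_\ell=\min(\theta_\ell,n)$. These variables are independent. Put $\Theta=\sum_\ell\bar\theta_\ell-\max_\ell\bar\theta_\ell$. If $\Theta<n$, certification uses at most $2\delta T$ replications and leaves at most one context open. By (6),
$$\Pr\{\Theta\ge n\}\le\Big(\sum_\ell\mathbb E\bar\theta_\ell/n\Big)^2.$$
This is $o(F)$ in each of three cases.

- If $\varepsilon\to0$, Lemma 3 gives $\mathbb E\bar\theta_\ell\le CLT^{1/2-\lambda(\varepsilon^\circ)}$. The bound is $O(L^2F^2)=o(F)$.
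- If $\lim\varepsilon>\varepsilon^*$, the bound is $O(q^2/T^2)$, while $F$ is bounded away from zero.
- If $0<\lim\varepsilon\le\varepsilon^*$, then $\mathbb E\bar\theta_\ell/n\le C(T^{-1/2-(1-\eta)\lambda(\varepsilon)}+T^{-1}\log^3T)$. Here $q\le CT^{1/2+\lambda(\varepsilon^\circ)}$ by (4), and $\lambda(\varepsilon^\circ)\le1/2-c$. So the bound tends to zero, while $F$ does not.

On $\{\Theta<n\}$, $M$ is at most $\varepsilon$ plus the final error of the context that receives the remaining budget.

*Step 2: no context is open.* Let $e^*$ be the smallest posterior error over all $m$-sets. It is a minimum of martingales and hence a supermartingale. Any set with error below $1/2$ is the selected set, so $e\le2e^*$. The expected contribution of context 1 is therefore at most $2\varepsilon$. It is also at most $Cn^{-1/2}$, because context 1 receives at least $n$ rounds, and each pair is wrongly ordered at round $n$ with probability $O(n^{-1/2})$.

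If $q\to\infty$, the second bound is $o(F)$ by (5). If $q$ is bounded, then $T^{-\lambda(\varepsilon^\circ)}\to1$, and $F\le x$ forces $\varepsilon^\circ=o(F)$. In both cases the contribution is at most $(2\delta+o(1))F$.

*Step 3: one context is open.* If $\lim\varepsilon>0$, this has probability at most $\sum_\ell\mathbb E\bar\theta_\ell/n=o(F)$. Suppose that $\varepsilon\to0$. Fix $\ell$ and condition on the other contexts. This fixes the remaining budget, which is at least $(1-2\delta)T$. We bound the probability that $\ell$ is open and its final selection is wrong.

Use the notation of the proof of Lemma 3, with $n_0=\lceil n^\omega\rceil$ and $n_1=\lceil n^{1-\omega}\rceil$. In an accurate context, an error implies that the closest pair $a$ has $|\Delta_a|\le2\rho(n)$. The probability that this holds together with $\Gamma_a<3\rho(n_0)$ is $O(T^{-1/2-\omega/3})$. This is negligible relative to $T^{-1/2-\lambda(\varepsilon^\circ)}$.

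Otherwise, every other pair is correctly ordered from round $n_0$ onward. An error then implies that $\widehat{\mathcal B}_a(n_0)$ and $R_a(n_0,n_1)$ hold, that the remaining budget goes to $a$, and that $a$ ends in the wrong order.

Consider the deterministic schedule that gives $a$ the remainder. Its final precision is at least $(1-2\delta-o(1))T/(\sigma_i+\sigma_j)^2$. On $R_a(n_0,n_1)$, we have $W(n_1)=o(\sqrt T)$. Given $\mathcal G_{n_1}$ and $\Delta_a=d$, a wrong order therefore has probability at most
$$\bar\Phi\left(\frac{|d|\sqrt{(1-2\delta-o(1))T}}{\sigma_i+\sigma_j}-o(1)\right).$$
By (8), the conditional probability of $R_a(n_0,n_1)$ given $\mathcal G_{n_0}$ is at most $(1+o(1))T^{-\lambda(\varepsilon^\circ)}$. By Lemma 2(e), $P^d(\widehat{\mathcal B}_a(n_0))=P^0(\mathcal B_a)+o(1)$.

Multiply these bounds, integrate against $f_0(d)$ over $|d|\le2\rho(n)$, and sum over $a$ and $\ell$. The contribution is at most
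$$(1+o(1))(1-2\delta)^{-1/2}KT^{-1/2-\lambda(\varepsilon^\circ)}\le(1+2\delta+o(1))(F-\varepsilon^\circ).$$
Adding $\varepsilon=\varepsilon^\circ+\delta F$ and the contributions of Steps 1 and 2 proves the theorem. ∎

## Appendix III: Proof of Theorem 2

For the analysis, continue the experiment after the policy has finished. First bring each context to $T$ replications. Then add a fixed number of rounds, enough to make every precision exceed $U$. Call a single-context rule *completed* if it is arbitrary for $T$ steps and then takes these rounds. The loss $M$ still refers to the end of the actual budget.

**Lemma 4.** *Let $\xi_\ell\in[0,b]$ depend only on the means and completed history of context $\ell$. Suppose that $\mathbb E\xi_\ell\ge b_\ell\ge0$ under every completed single-context rule. Then, under every policy and for $0<\delta\le1$,*
$$\Pr\Big\{\sum_\ell\xi_\ell\le(1-\delta)\sum_\ell b_\ell\Big\}\le\exp\Big(-\frac{\delta^2}{2b}\sum_\ell b_\ell\Big).$$

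*Proof.* Fix $s>0$. Given a history of context $\ell$, let $J_\ell$ be the largest conditional expectation of $e^{-s\xi_\ell/b}$ over completed continuations, defined by backward induction. A replication changes only one $J_\ell$, and its predictive law depends only on that context's history. Hence $\prod_\ell J_\ell$ is a supermartingale.

The contexts are independent under the final posterior. Using also $e^{-sz}\le1-(1-e^{-s})z$ on $[0,1]$, we get
$$\mathbb E\,e^{-s\sum\xi_\ell/b}\le\prod_\ell J_\ell(0)\le\exp\Big(-(1-e^{-s})\sum_\ell b_\ell/b\Big).$$
Apply Markov's inequality with $s=\delta$. ∎

Call a posterior state *$\bar u$-contested* if there are a pair $a$ and a number $w$ such that:

- $u_a\ge\bar u$ and $|Z_a|\le A_0+1$;
- both posterior means in $a$ are within 1 of $w$;
- with posterior probability at least $\bar\Phi(2B)^k$, exactly $m-1$ other means exceed $w+2$ and the rest are below $w-2$.

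Let $H(\varepsilon,\bar u)$ be the event that the context reaches such a state and, at every earlier time from its first replication onward, has a separated pair with $|Z|<L_\varepsilon$. If $\varepsilon<0.1$, then (1) and Assumption 2 show that $e>\varepsilon$ on this event until the contested state is reached.

**Lemma 5.** *For $0<\varepsilon<0.1$ and $C\le\bar u\le U$, every completed rule satisfies*
$$\Pr(H(\varepsilon,\bar u))\ge c\,\bar u^{-1/2-\lambda(\varepsilon)}.$$

*Proof.* Write $L=L_\varepsilon$ and $\lambda=\lambda(\varepsilon)$. Let $i$ be the first design sampled. Rank the other $k-1$ designs by prior mean, and let $j$ be the $m$th. Put $a=\{i,j\}$ and $w=\mu_j$. Call the designs ranked before $j$ *upper* and those after it *lower*.

With probability at least $c$, after every positive number of its own replications, each upper design has posterior mean at least $w+2$ and each lower design has posterior mean at most $w-2$. This event belongs to $\mathcal G_0$, and we work on it.

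Fix a large constant $u_0\ge B^2$, to be chosen below. Let $\tau_r$ be the first time with $u\ge2^ru_0$, and let $\tau$ be the first time with $u\ge\bar u$. Put $z_*=\frac14(u_0+B^2)^{-1/2}$. The successive posterior means of a design are a Brownian motion started at its prior mean and observed at times in $[c,B^2]$. So with probability at least $c(u_0)>0$, both $\hat y_i$ and $\hat y_j$ stay within $z_*$ of $w$ at times $1,\dots,\tau_0$. In that case $|Z|\le1/2$ at those times.

Condition on such a history and work under $P^0(\cdot\mid\mathcal G_{\tau_0})$. Let $S$ be the event that the interpolated $|Z|$ stays below $L$ up to precision $\bar u$, and that $|Z(\tau)|\le A_0+1$. The precision overshoots $\bar u$ by at most $B^2$. Hence, for $\bar u$ large enough, Lemma 1(c) gives
$$P^0(S\mid\mathcal G_{\tau_0})\ge c_2(\bar u/u_0)^{-\lambda},$$
where $c_2$ does not depend on $u_0$.

Let $D_r$ be the event that $\tau_r<\tau$ and that $\hat y_i$ or $\hat y_j$ moves by more than $z_r=(2^ru_0)^{-1/4}$ during $[\tau_r,\tau_{r+1}\wedge\tau]$. By Lemma 2(c), it has probability at most $C\exp(-c\sqrt{2^ru_0})$. It is determined at a precision of at most $2^{r+2}u_0$. Applying Lemma 1(b) from that time, and using $\lambda\le1$, gives
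$$P^0(S\cap D_r\mid\mathcal G_{\tau_0})\le C2^re^{-c\sqrt{2^ru_0}}(\bar u/u_0)^{-\lambda}.$$

Choose $u_0$ so that these bounds sum to at most $\frac12c_2(\bar u/u_0)^{-\lambda}$ and $z_*+\sum_rz_r<1/B$. Then $S'=S\setminus\bigcup_rD_r$ has conditional $P^0$-probability at least $c\bar u^{-\lambda}$. Since $f_{\tau_0}(0)\ge c$ and $f_\tau(0)\le C\sqrt{\bar u}$, Lemma 2(b) gives
$$\Pr(S'\mid\mathcal G_{\tau_0})\ge c\,\bar u^{-1/2-\lambda}.$$

It remains to check that these events imply $H$. For $1\le t<\tau$, both posterior means are within $1/B$ of $w$, and $|Z_a|<L$. If $a$ is separated, the requirement holds. If both members are selected, some upper design $h$ is omitted. It must be unsampled, so $\hat y_h\ge w$ and $v_h\ge B^{-2}$. The separated pair $\{i,h\}$ then has $|Z|<1\le L$. The case where neither member is selected is symmetric.

At time $\tau$, each other design independently has posterior probability at least $\bar\Phi(2B)$ of lying on its required side of $w\pm2$. So the state is contested. ∎

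No $U$-contested state can be reached within the budget. Lemmas 4 and 5 therefore give, for $0<\varepsilon<0.1$ and large $T$,
$$\Pr\{M\le\varepsilon\}\le\Pr\{\text{no context satisfies }H(\varepsilon,U)\}\le\exp\big(-cqT^{-1/2-\lambda(\varepsilon)}\big).\tag{11}$$

**Proof of Theorem 2.** Take any sequence of problems and policies with $T/q\to\infty$. After passing to a subsequence, $\lambda(F)\log T$ either diverges or is bounded. Fix a small $\delta>0$.

**Case 1: $\lambda(F)\log T\to\infty$.** By (3), eventually $F\ge(\log T)^{-2}$. Suppose that $\mathbb EM\le(1-3\delta)F$ along a subsequence, and put $\varepsilon=(1-\delta)F<0.1$.

Evaluating the expression in (4) at $(1-\delta/2)F$ gives $xT^{-\lambda((1-\delta/2)F)}\ge\delta F/2$. By Lemma 1(a), $\lambda((1-\delta/2)F)-\lambda(\varepsilon)\ge c\lambda(F)$. Thus
$$xT^{-\lambda(\varepsilon)}/F\to\infty.\tag{12}$$

With $c$ from Lemma 5, put $N=2\log(1/\delta)$ and
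$$\bar u=\min\big\{U,\ (cqU^{-\lambda(\varepsilon)}/N)^2\big\}.$$
By (12), eventually $\bar u\ge T/(\log T)^4$. Each completed rule satisfies $H(\varepsilon,\bar u)$ with probability at least $N/q$. By Lemma 4, some context satisfies it with probability at least $1-\delta$. Markov's inequality gives $\Pr\{M\le\varepsilon\}\ge2\delta$. So, with probability at least $\delta$, a $\bar u$-contested state is reached within the budget. In particular, $\bar u<U$.

Condition on the data at the first such time, and consider the contested pair $\{i,j\}$. Guess that $y_i>y_j$ exactly when $i$ is finally selected. On $\mathcal B_a$, a wrong guess implies a wrong selection.

Lemma 2(d), with $U'=U$ and $r=U^{-1/2}$, shows that the guess is wrong with probability at least $c\sqrt{\bar u/U}$, whatever the other means are. The probability that $y_i$ or $y_j$ is more than 2 from $w$ is at most $4\bar\Phi(\sqrt{\bar u})$, which is negligible in comparison. The last condition in the definition of a contested state now gives a selection error probability of at least $c\sqrt{\bar u/U}$.

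This context was chosen using only observed data, so its error probability is the expectation of its final posterior error. Hence
$$\mathbb EM\ge c\sqrt{\bar u/U}\ge c\,xT^{-\lambda(\varepsilon)}.$$
By (12), this contradicts $\mathbb EM\le F$.

**Case 2: $\lambda(F)\log T\le C_0$.** Now $F\to0$ and $F\le x\le e^{C_0}F$. We may assume $\mathbb EM\le x$. Put $N=\log(1/x)$ and $r=A/\sqrt T$, where $A$ is a large fixed constant. For each pair, let $\tau_a$ be the first time in the completed experiment with $u_a\ge\bar u$, where $\bar u$ and an indicator $I_a$ are defined as follows.

- If $q>T^{1/4}$, let $\bar u=q^2/N^2$ and $I_a=\mathbf 1\{\tau_a\text{ falls within the actual budget}\}$.
- If $q\le T^{1/4}$, let $\bar u=\sqrt T$ and $I_a=1$.

In both cases $T^{1/3}\le\bar u=o(T)$. Define
$$S=\sum_{\ell}\sum_a\chi_a\,f_{\tau_a}(0)\,I_a\,\mathbf 1\{\widehat{\mathcal B}_a(\tau_a)\},$$
where each density refers to its own pair. We show that $S$ forces large losses on rare events, and that a policy with small $M$ must have large $S$.

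*Step 1: from a sum to the maximum.* Let $E_\ell$ be the event that context $\ell$ has a wrong selection and some $|\Delta_a|\le r$. Put $p_\ell=\Pr(E_\ell\mid\mathcal E_T)\le e_\ell(T)$. Posterior independence and then prior independence give $\mathbb E[p_\ell p_{\ell'}]=\Pr(E_\ell\cap E_{\ell'})\le Cr^2$ for $\ell\ne\ell'$.

By (6), $\mathbb E(\sum p_\ell-\max p_\ell)^2\le Cx^2$. Since $\Pr\{M>\sqrt x\}\le\sqrt x$, Cauchy–Schwarz yields
$$\mathbb E[M;M>\sqrt x]\ge\sum_\ell\Pr\{E_\ell,\ e_\ell(T)>\sqrt x\}-o(x).\tag{13}$$

*Step 2: the cost of near ties.* Fix a pair and $|d|\le r$. By Lemma 2(f), the event $\mathcal B_a\cap\{I_a=1,\ e(T)\le\sqrt x\}$ requires $Q\ge L_{\sqrt x}$ or $|Z(T)|\ge L_{\sqrt x}$. When $I_a=1$, the final log precision lies in a deterministic interval of length $O(N)$. By Lemma 2(a), this event has $P^d$-probability at most $o(1)+CNx^c=o(1)$.

Use the same sign guess as in Case 1. The events $\mathcal B_a$ are disjoint. With Lemma 2(e), we obtain
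$$\Pr\{E_\ell,\ e_\ell(T)>\sqrt x\}\ge\sum_a\Pr\{\text{wrong guess},\ |\Delta_a|\le r,\ I_a=1,\ \widehat{\mathcal B}_a(\tau_a)\}-o(T^{-1/2}).$$
The last two events inside the probability are known in $\mathcal G_{\tau_a}$. Apply Lemma 2(d) from $\tau_a$ to $\max(\tau_a,T)$, with $U'=U_a$. Since $r\sqrt{\bar u}\to0$,
$$f_{\tau_a}(\pm d)\ge f_{\tau_a}(0)\big[1-o(1)(1+|Z(\tau_a)|)\big].$$
Lemma 2(a) and (b) give $\mathbb E[f_{\tau_a}(0)(1+|Z(\tau_a)|)]\le C$. For $A$ large enough, eventually
$$2\int_0^r\bar\Phi(z\sqrt{U_a})\,dz\ge(1-\delta)\chi_a/\sqrt T.$$
Substituting into (13) gives
$$\mathbb E[M;M>\sqrt x]\ge(1-\delta)\,\mathbb ES/\sqrt T-o(x).\tag{14}$$

If $q\le T^{1/4}$, Lemma 2(b) and (e) give $\mathbb ES=(1+o(1))K$. Since $x\ge F$ and $\delta$ is arbitrary, the claim follows. From now on, let $q>T^{1/4}$.

*Step 3: small $M$ forces large $S$.* For $\varepsilon\in[\delta x,2x]$, define
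$$\xi_\ell=\sum_a\chi_af_{\tau_a}(0)\,\mathbf 1\{\widehat{\mathcal B}_a(\tau_a),\ e_\ell>\varepsilon\text{ at all times before }\tau_a\}.$$
Then $0\le\xi_\ell\le Cq/N$, and $M\le\varepsilon$ implies $S\ge\sum_\ell\xi_\ell$.

Consider any completed single-context rule. Put $L=L_\varepsilon\to\infty$, and let $\tau'$ be the first time with $u_a\ge L$. It precedes $\tau_a$, because $L=O(\sqrt{\log T})$. By Lemma 2, the following hold outside an event of $P^0$-probability $o(1)$:

- $\widehat{\mathcal B}_a(\tau')$, $\widehat{\mathcal B}_a(\tau_a)$ and $\mathcal B_a$ coincide;
- $Q<L$;
- $|Z|<L$ up to time $\tau'$.

Given $\mathcal G_{\tau'}$, Lemma 1(b) shows that $|Z|$ stays below $L$ up to precision $\bar u$ with probability at least $\psi_{\lambda(\varepsilon)}(Z(\tau'))\,T^{-\lambda(\varepsilon)}$. The first factor tends to 1 in probability, since $Z(\tau')$ is tight. By Lemma 2(f) and (b),
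$$\mathbb E\xi_\ell\ge\kappa_\ell T^{-\lambda(\varepsilon)}-o(1).$$

Since $N\to\infty$, Lemma 4 gives $\sum_\ell\xi_\ell\ge KT^{-\lambda(\varepsilon)}-\delta K$ with probability tending to 1. This holds simultaneously at the finitely many levels $\varepsilon=j\delta x$, $1\le j\le\lceil1/\delta\rceil$.

On this event, if $M\le x$, take the smallest such level with $\varepsilon\ge M$. Then
$$M+S/\sqrt T\ \ge\ \varepsilon+xT^{-\lambda(\varepsilon)}-2\delta x\ \ge\ F-2\delta x.$$
The resulting bound also holds if $M>x$, because $x\ge F$. Finally, $\Pr\{M\le\sqrt x\}\to1$, so (14) gives
$$\mathbb EM\ge(1-\delta)\,\mathbb E\big[M+S/\sqrt T;\ M\le\sqrt x\big]-o(x)\ge(1-\delta)(F-2\delta x)-o(x).$$
Since $x\le e^{C_0}F$ and $\delta$ is arbitrary, the lower bound follows.

Combining it with Theorem 1 and letting $\delta\to0$ proves the equivalence. The convergence is uniform because the sequence of problems was arbitrary. ∎

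## Appendix IV: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** If $p<p^*$, Lemma 3 and (1) show that equal allocation has finite expected cost. For $p\ge p^*$, apply Lemma 5 with $\varepsilon=1-p$, $T=t$ and $\bar u=U$. The event $H(\varepsilon,U)$ implies $\theta_p>t$. This proves the tail bound for large $t$, and monotonicity extends it to all $t\ge1$. The bound is not summable, because $\lambda(1-p)\le1/2$. Lemma 3 with arbitrarily small $\eta$ gives the matching exponent. ∎

**Proof of Theorem 4.** Fix $z\in(0,1)$, and choose $\varepsilon<\varepsilon_\gamma$ with $L_\varepsilon=L_{\varepsilon_\gamma}+z$. By (11), some context satisfies $H(\varepsilon,U)$ with probability tending to 1. Its APCS stays below $L_\varepsilon^2$ from initialization to the end of the budget. Consequently, AOAmc never returns to a context whose APCS exceeds $L_\varepsilon^2$ after initialization.

Because $k\ge3$, there are two separated pairs that share a design. After initialization, the posterior means have densities bounded below on compact sets. So each context independently has probability at least $c(z)>0$ that two such pairs have $|Z|\in(L_\varepsilon,L_\varepsilon+z)$, while all other separated pairs have $|Z|>L_\varepsilon$. With probability tending to 1, such a context exists, and it is never sampled again.

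In that context, the posterior correlation of the two differences is bounded away from $\pm1$. The probability that at least one of the two pairs is wrongly ordered is therefore at least $\bar\Phi(L_{\varepsilon_\gamma}+2z)+c_3$, where $c_3>0$ does not depend on $z$. Letting $z\to0$ gives $\liminf\mathbb EM\ge\varepsilon_\gamma+c_3$. ∎

## References

[1] G. Zhang, S. Chen, K. Huang, and Y. Peng, "Efficient learning for selecting top-$m$ context-dependent designs," arXiv:2305.04086, 2023.

[2] H. Li, H. Lam, and Y. Peng, "Efficient learning for clustering and optimizing context-dependent designs," arXiv:2012.05591, 2020.

[3] Y. Peng, E. K. P. Chong, C.-H. Chen, and M. C. Fu, "Ranking and selection as stochastic control," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] P. Glynn and S. Juneja, "A large deviations perspective on ordinal optimization," in *Proc. Winter Simulation Conf.*, 2004.

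[5] X. Shi, Y. Peng, and G. Zhang, "Top-two Thompson sampling for contextual top-$m_c$ selection problems," arXiv:2306.17704, 2023.

[6] M. Goldberger, "Fundamental limitations of fixed-budget best-arm identification," arXiv:2607.11635, 2026.

[7] Z. Li and Y. Wan, "Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations," arXiv:2611.41669, 2026.

[8] J. Komiyama, K. Ariu, M. Kato, and C. Qin, "Rate-optimal Bayesian simple regret in best arm identification," arXiv:2111.09885, 2021.

[9] A. Atsidakou, S. Katariya, S. Sanghavi, and B. Kveton, "Bayesian fixed-budget best-arm identification," arXiv:2211.08572, 2022.

[10] K. Jang, J. Komiyama, and K. Yamazaki, "Fixed confidence best arm identification in the Bayesian setting," in *Adv. Neural Inf. Process. Syst.*, 2024.

[11] "The shape of sample complexity in Bayesian best-arm identification," arXiv:2612.24843, 2026.

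[12] D. J. Eckman and S. G. Henderson, "Posterior-based stopping rules for Bayesian ranking-and-selection procedures," *INFORMS J. Comput.*, vol. 34, 2022.

[13] L. Breiman, "First exit times from a square root boundary," in *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, 1967.

[14] L. A. Shepp, "A first passage problem for the Wiener process," *Ann. Math. Statist.*, vol. 38, 1967.

[15] H. Chernoff, "Sequential tests for the mean of a normal distribution," in *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, 1961.

[16] H. R. Lerche, "An optimal property of the repeated significance test," *Proc. Natl. Acad. Sci. USA*, vol. 83, 1986.

[17] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.
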